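\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Xf}{\mathcal X_{\rm free}}
\newcommand{\Xg}{\mathcal X_{\rm goal}}
\newcommand{\Xo}{\mathcal X_{\rm opt}}
\newcommand{\xin}{x_{\rm init}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\Ball}{\mathcal B}
\newcommand{\ee}{\mathbf e}
\newcommand{\eps}{\varepsilon}

\title{Limit Laws for the Best Path in the\\ Rapidly-exploring Random Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asymptotic optimality says that the cost returned by a sampling-based planner tends to the optimum. It does not say how large the remaining error is, or which part of the computation the solution relies on. This paper answers both questions for the Rapidly-exploring Random Graph (RRG) in dimension $d\ge2$. The cost is Euclidean length, and the connection radius is $\gamma(\log n/n)^{1/d}$ with $\gamma$ above the Karaman--Frazzoli threshold. Besides standard regularity and a polynomial clearance condition, it is assumed that optimal paths run along the obstacle boundary only where it is flat. Planar polygonal environments with a disc as goal qualify.

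First, the relative error multiplied by $(\log n)^{(d+5)/(2d-2)}$ converges almost surely to a positive constant, which depends on the environment only through its free volume. Second, for $0<v<1$, the fraction of the length of the best path carried by edges inserted after iteration $n^v$ converges almost surely to
\[
\bigl(1-v^{(d+5)/(d+1)}\bigr)^{(3d-1)/(2d-2)} .
\]
Thus the solution is made almost entirely of edges from a vanishing initial fraction of the run. The first result also gives an asymptotically exact estimate of the remaining error that uses only the costs already observed.
\end{abstract}

\section{Introduction}

An anytime motion planner finds a feasible path and then improves it for as long as it is allowed to run. Its user has to decide when to stop, and its designer has to decide which parts of the roadmap to keep. A guarantee of convergence helps with neither decision. For the first, one needs the size of the remaining error. For the second, one needs to know what the best path is made of.

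\subsection{Sampling-Based Algorithms}

Probabilistic RoadMaps \cite{PRM} and Rapidly-exploring Random Trees \cite{RRT} build a graph on random collision-free points. Karaman and Frazzoli \cite{KF} began the systematic study of the cost of their solutions. They introduced the batch algorithm PRM$^*$, the incremental algorithm RRG, and the tree algorithm RRT$^*$, all with a connection radius of order $(\log n/n)^{1/d}$. RRG is the reference object for the incremental algorithms, because the tree of RRT$^*$ is one of its subgraphs. Later work treated smaller radii \cite{SK} and found a gap in the original convergence proof for RRT$^*$ \cite{Revisit}. A survey is given in \cite{GS}.

\subsection{Quality of the Solution}

Quantitative results in the planning literature mostly bound the probability of missing a prescribed tolerance \cite{FMT,DMB}, or the number of deterministic samples needed to meet it \cite{TSP}. Sublinear convergence of RRT$^*$ was shown in \cite{GBS}. For random geometric graphs with a single radius, hop distance and Euclidean distance were compared in \cite{DMPP}. None of these results gives the leading term of the error of an incremental planner, or a limit law for the composition of its solution.

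An incremental roadmap differs from a batch roadmap because it keeps the long edges created early in the run. It therefore contains about $\log n$ length scales. The closest earlier work concerns other optimization problems in which all scales contribute comparably. These include minimax matching \cite{LS}, the random field Ising model \cite{DW}, and last passage percolation with critical heavy tails \cite{GGN,BSV}. Otto, Palmieri and Wagner \cite{OPW} proved that the normalized minimal energy of a curve in a Brownian potential has a limit.

Several tools used below come from this literature: refining a polygon scale by scale, decomposing its energy in the Haar basis, and rounding and counting coarse polygons. Weighing entropy against quadratic energy is also the method of \cite{BT}. The additional feature here is that an edge occupies length that is then unavailable to finer scales. The contributions of the scales therefore do not add. They are coupled through a nonlinear differential equation, and the explicit limit law comes from its solution.

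\subsection{Statement of Contributions}

All results concern Euclidean length, the radius version of RRG with $\gamma$ as in \eqref{eq:gamma}, and Assumptions~\ref{as:reg}--\ref{as:flat}. Let $Y_n$ be the cost of the best path after $n$ iterations, $c^*$ the optimal cost, and $\mu$ the free volume.

Theorem~\ref{th:cost} shows that almost surely
\[
\frac{Y_n-c^*}{c^*}\sim K_d\Bigl(\frac{\mu}{\gamma^d}\Bigr)^{2/(d-1)}(\log n)^{-\alpha},\qquad \alpha=\frac{d+5}{2(d-1)} .
\]
The constant $K_d$ depends only on the dimension. It is characterized by a Poisson variational problem and is not obtained in closed form.

Theorem~\ref{th:age} gives the limiting distribution, weighted by length, of the insertion times and of the lengths of the edges of the best path. This distribution is explicit and depends only on $d$. In three dimensions, for example, asymptotically $7/16$ of the best path consists of edges that were already present after $\sqrt n$ iterations.

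Two consequences involve no unknown constant. The remaining error is asymptotic to $(Y_{\lfloor\sqrt n\rfloor}-Y_n)/(2^\alpha-1)$. Discarding old edges inflates the error by at least an explicit factor. Table~\ref{tab} lists some values. The results are asymptotic in $\log n$, and no claim is made about their accuracy at practical sample sizes.

\begin{table}[ht]
\centering
\caption{Limiting quantities for the best path in the RRG.}\label{tab}
\medskip
\begin{tabular}{|c||c|c|c|}
\hline
$d$ & Exponent $\alpha$ & Share inserted after iteration $n^v$ & Share present at iteration $\sqrt n$\\
\hline\hline
2 & $7/2$ & $(1-v^{7/3})^{5/2}$ & $0.42$\\
3 & $2$ & $(1-v^{2})^{2}$ & $0.44$\\
6 & $11/10$ & $(1-v^{11/7})^{17/10}$ & $0.50$\\
\hline
\end{tabular}
\end{table}

\subsection{Paper Organization}

Section~\ref{sec:prelim} states the assumptions and defines the variational problem. Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:analysis} derives the main results from two propositions, and Section~\ref{sec:concl} concludes. The propositions are proved in the appendices.

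\section{Preliminary Material}\label{sec:prelim}

\subsection{Problem Formulation}

Let $d\ge2$. The free space $\Xf\subset[0,1]^d$ is the closure of its interior and has volume $\mu$. The goal region $\Xg\subset\Xf$ is open. A feasible path runs in $\Xf$ from $\xin$ to the closure of $\Xg$, and its cost is its length $|\sigma|$. The minimum cost is $c^*$, and $\Xo$ is the union of the optimal paths. A point of $\Xf$ is \emph{flat} if, in some neighborhood of it, $\Xf$ coincides with $\RR^d$ or with a half-space. In particular, interior points are flat.

\begin{assumption}[Regular environment]\label{as:reg}
The interior of $\Xf$ is connected and contains $\xin$. The sets $\partial\Xf$ and $\Xo$ have measure zero, and $0<c^*<\infty$.
\end{assumption}

\begin{assumption}[Polynomial clearance]\label{as:clear}
There are $C,\kappa_0>0$ such that, for all small $\rho$, some feasible path of length at most $c^*+C\rho^{\kappa_0}$ has its $\rho$-neighborhood in $\Xf$ and the $\rho$-ball around its endpoint in $\Xg$.
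\end{assumption}

\begin{assumption}[Flat contacts]\label{as:flat}
On every optimal path, almost every point with respect to arc length is flat.
\end{assumption}

The condition on $\Xo$ is the zero-measure assumption of \cite{KF}. Suppose that the goal is a ball whose closure lies in the interior of $\Xf$ and does not contain $\xin$. Then all three assumptions hold in the empty cube of any dimension, and in the plane with finitely many disjoint polygonal obstacles. Assumption~\ref{as:flat} allows an optimal path to touch arbitrary obstacles at finitely many points. It excludes optimal paths that follow a curved surface or a ridge.

\subsection{A Poisson Chain Problem}

For $L\ge1$, consider a Poisson process of marks $(t,q,r,u)$ with intensity $r^{-d-1}\,dt\,dq\,dr\,du$ on the set
\[
0\le t\le1,\qquad q\in\RR^{d-1},\ |q|\le L^{1/4},\qquad e^{-L}\le r\le1,\qquad u\in\RR^{d-1},\ |u|^2\le2 .
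\]
A mark represents a short edge with position $(t,q)$, length $r$ and slope $u$. A \emph{chain} is a possibly empty sequence of marks with $t_1<\dots<t_k$ and $\sum r_i\le L^{3/2}$. Its value is
\[
\sum_{i=1}^k r_i\Bigl(1-\frac{|u_i|^2}{2}\Bigr)-\sum_{i=1}^{k-1}\frac{|q_{i+1}-q_i|^2}{2(t_{i+1}-t_i)} .
\]
Let $Z_L\in[0,L^{3/2}]$ be the largest value of a chain, and put
\[
A_L=\EE Z_L,\qquad \underline a=\liminf_{L\to\infty}A_L/L,\qquad \overline a=\limsup_{L\to\infty}A_L/L .
\]

\begin{lemma}\label{le:var}
$\PP(Z_L\ge A_L+L^{7/8})\le L^{-1/4}$.
\end{lemma}

\begin{proof}
By the Poincar\'e inequality and the Mecke formula \cite{LP}, the variance of a bounded function of a Poisson process is at most the expected sum, over its points, of the squared change caused by deleting that point. Fix an optimal chain. Deleting a mark outside it changes nothing. Deleting its $i$th mark lowers $Z_L$ by at most $r_i\le1$, since by the Cauchy--Schwarz inequality the quadratic term cannot increase. Hence $\operatorname{Var}Z_L\le L^{3/2}$, and Chebyshev's inequality applies.
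\end{proof}

\section{The Algorithm}\label{sec:alg}

RRG \cite{KF} has parameters $\eta,\gamma>0$ and starts from the single vertex $\xin$. Iteration $j$ proceeds as follows.
\begin{enumerate}
\item Draw an independent uniform sample $X_j$ from $\Xf$, and find the nearest vertex $x$.
\item Let $x'=X_j$ if $|X_j-x|\le\eta$. Otherwise let $x'$ be the point of $[x,X_j]$ at distance $\eta$ from $x$.
\item If $[x,x']\subset\Xf$, insert the vertex $x'$ and join it to $x$. Also join it, by every collision-free segment, to the vertices within distance $\min\{\gamma(\log k/k)^{1/d},\eta\}$, where $k$ is the number of earlier vertices.
\end{enumerate}
As in \cite{KF}, with $\zeta_d$ the volume of the unit ball, it is assumed that
\begin{equation}\label{eq:gamma}
\gamma>2(1+1/d)^{1/d}(\mu/\zeta_d)^{1/d}.
\end{equation}
Let $G_n$ be the graph after $n$ iterations. A \emph{route} is a path in $G_n$, without repeated vertices, from $\xin$ to a vertex in $\Xg$. The length of the shortest route is $Y_n$.

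\section{Analysis}\label{sec:analysis}

Assumptions~\ref{as:reg}--\ref{as:flat} and \eqref{eq:gamma} are in force from now on. Put
\[
\alpha=\frac{d+5}{2(d-1)},\qquad \omega=\frac{2(d-1)}{d+1},\qquad \beta=\alpha\omega=\frac{d+5}{d+1},\qquad \nu=\frac{\gamma^d}{\mu}.
\]
For $a>0$, $0<v<1$ and $\lambda>-y_a(v)$, define
\begin{gather*}
\Psi(a)=(d\alpha/a)^{1/\omega}\,\nu^{-2/(d-1)},\qquad y_a(v)=\Psi(a)(1-v^\beta)^{-1/\omega},\\
F_{a,v}(\lambda)=\bigl((y_a(v)+\lambda)^{-\omega}+\Psi(a)^{-\omega}v^\beta\bigr)^{-1/\omega}.
\end{gather*}
Then
\begin{equation}\label{eq:F}
F_{a,v}(0)=\Psi(a),\qquad F_{a,v}'(0)=(1-v^\beta)^{1+1/\omega}.
\end{equation}
For a route $\sigma_n$ in $G_n$, let $\mathcal E_n=(\log n)^\alpha(|\sigma_n|-c^*)$ be its \emph{scaled error}. Let $\Lambda_n(v)$ be the total length of its edges that are shorter than $n^{-v/d}$.

\subsection{Cost of the Best Path}

\begin{theorem}[Limit of the scaled error]\label{th:cost}
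The limit $a_d=\lim_{L\to\infty}A_L/L$ exists and lies in $(0,\infty)$. Almost surely,
\[
\lim_{n\to\infty}(\log n)^{\alpha}\,\frac{Y_n-c^*}{c^*}=\Psi(a_d)=\Bigl(\frac{d\alpha}{a_d}\Bigr)^{\frac{d+1}{2(d-1)}}\Bigl(\frac{\mu}{\gamma^d}\Bigr)^{\frac2{d-1}} .
\]
\end{theorem}

The proof uses two propositions, established in Appendices~\ref{app:lower} and~\ref{app:upper}. The first bounds the cost from below when short edges carry a surcharge $\lambda$, which may have either sign.

\begin{proposition}\label{pr:lower}
Almost surely, every sequence of routes with bounded scaled error, indexed by any infinite set of integers $n$, has the following properties.
\begin{enumerate}
\item[(i)] $\liminf\mathcal E_n>0$.
\item[(ii)] For all rational $a>\underline a$, $v\in(0,1)$ and $\lambda>-y_a(v)$,
\[
\liminf\,\bigl(\mathcal E_n+\lambda\Lambda_n(v)\bigr)\ge c^*F_{a,v}(\lambda).
\]
\end{enumerate}
\end{proposition}

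\begin{proposition}\label{pr:upper}
Almost surely, $\limsup(\log n)^\alpha(Y_n-c^*)$ is finite, and it is at most $c^*\Psi(a)$ for every $a\in(0,\overline a)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:cost}]
By Proposition~\ref{pr:upper}, the best routes have bounded scaled error. Proposition~\ref{pr:lower}(ii) with $\lambda=0$ gives $\liminf\mathcal E_n\ge c^*\Psi(a)$ for rational $a>\underline a$. Since $\Psi(0+)=\infty$, it follows that $\underline a>0$. Since $\Psi(\infty)=0$, Propositions~\ref{pr:lower}(i) and~\ref{pr:upper} give $\overline a<\infty$. Therefore
\[
c^*\Psi(\underline a)\le\liminf\mathcal E_n\le\limsup\mathcal E_n\le c^*\Psi(\overline a).
\]
The function $\Psi$ is strictly decreasing and $\underline a\le\overline a$, so equality holds throughout.
\end{proof}

\subsection{Composition of the Best Path}

\begin{theorem}[Ages and lengths of the edges]\label{th:age}
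Almost surely the following holds. Let $\sigma_n$ be best routes, or any routes with $|\sigma_n|-c^*\sim Y_n-c^*$. For every $v\in(0,1)$, the fraction of $|\sigma_n|$ carried by edges inserted after iteration $n^v$ converges to
\[
\bigl(1-v^{(d+5)/(d+1)}\bigr)^{(3d-1)/(2d-2)} .
\]
The fraction carried by edges shorter than $n^{-v/d}$ has the same limit.
\end{theorem}

\begin{proof}
Let $v$ be rational, and write $F=F_{a_d,v}$. Let $a\downarrow a_d$ in Proposition~\ref{pr:lower}(ii) and use Theorem~\ref{th:cost}. For rational $\lambda$ near zero this gives
\[
\liminf\lambda\Lambda_n(v)\ge c^*\bigl(F(\lambda)-F(0)\bigr).
\]
Letting $\lambda$ tend to zero from each side shows that $\Lambda_n(v)\to c^*F'(0)$. By \eqref{eq:F}, this is the statement about lengths. Monotonicity in $v$ extends it to all $v$.

It remains to compare ages with lengths. If $v'<v$, Lemmas~\ref{le:rrg}(c) and~\ref{le:arcs} show that the edges of $\sigma_n$ inserted after iteration $n^v$ and not shorter than $n^{-v'/d}$ have total length $o(1)$.

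In the other direction, almost surely for large $j$, each cube of the grid of side $j^{-1/d}$ contains at most $\log j$ of the first $j$ samples. This follows from the binomial tail bound and the Borel--Cantelli lemma. A curve of bounded length meets $O(j^{1/d})$ such cubes. By Lemma~\ref{le:rrg}(a), $\sigma_n$ therefore has $O(n^{v/d}\log n)$ edges inserted by iteration $n^v$. For $v'>v$, those shorter than $n^{-v'/d}$ have total length $o(1)$. Now let $v'\to v$ from each side.
\end{proof}

\subsection{Consequences}

\begin{corollary}[Estimating the remaining error]
Almost surely, $Y_n-c^*\sim(Y_{\lfloor\sqrt n\rfloor}-Y_n)/(2^\alpha-1)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:cost}, $Y_{\lfloor\sqrt n\rfloor}-c^*\sim2^\alpha(Y_n-c^*)$.
\end{proof}

\begin{corollary}[Discarding old edges]
Let $v\in(0,1)$. Almost surely, any routes $\sigma_n$ that have all but $o(1)$ of their length in edges inserted after iteration $n^v$ satisfy
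\[
\liminf\frac{|\sigma_n|-c^*}{Y_n-c^*}\ge\bigl(1-v^{(d+5)/(d+1)}\bigr)^{-(d+1)/(2d-2)} .
\]
\end{corollary}

\begin{proof}
It suffices to consider a subsequence with bounded scaled error. As in the proof of Theorem~\ref{th:age}, $\Lambda_n(v')\to c^*$ for rational $v'<v$. Letting $\lambda\downarrow-y_a(v')$ in Proposition~\ref{pr:lower}(ii) gives $\liminf\mathcal E_n\ge c^*y_a(v')$. Now let $a\downarrow a_d$ and $v'\uparrow v$.
\end{proof}

With the same samples and parameters, the tree of RRT$^*$ is a subgraph of $G_n$. The limit in Theorem~\ref{th:cost} is therefore an asymptotic lower bound for RRT$^*$. No upper bound for RRT$^*$ is claimed.

\section{Conclusion}\label{sec:concl}

Under the stated assumptions, the relative error of RRG has a deterministic leading term that does not depend on the arrangement of the obstacles. The best path draws its edges from every polynomial epoch of the run, in explicit proportions. The edges inserted after iteration $n^{1-\eps}$ are almost all of the graph, yet their limiting share of the path tends to zero with $\eps$.

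Several questions remain open. The value of $a_d$ is unknown. The lower bound does not cover optimal paths that follow curved obstacles. The $k$-nearest version of RRG and other cost functions have not been treated.

\begin{thebibliography}{99}\small
\bibitem{BSV} J. Baslingker, D. Spivak, and B. Vir\'ag. The shape function of last passage percolation up to constants. arXiv:2611.24319, 2026.
\bibitem{BT} Q. Berger and N. Torri. Entropy-controlled last-passage percolation. \emph{Ann. Appl. Probab.}, 2019.
\bibitem{DMPP} J. D\'iaz, D. Mitsche, G. Perarnau, and X. P\'erez-Gim\'enez. On the relation between graph distance and Euclidean distance in random geometric graphs. arXiv:1404.4757, 2014.
\bibitem{DW} J. Ding and M. Wirth. Correlation length of the two-dimensional random field Ising model via greedy lattice animal. \emph{Duke Math. J.}, 2023.
\bibitem{DMB} A. Dobson, G. Moustakides, and K. Bekris. Sampling-based roadmap planners are probably near-optimal after finite computation. arXiv:1404.2166, 2014.
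\bibitem{GBS} J. Gammell, T. Barfoot, and S. Srinivasa. Informed sampling for asymptotically optimal path planning. \emph{IEEE Trans. Robotics}, 2018.
\bibitem{GS} J. Gammell and M. Strub. Asymptotically optimal sampling-based motion planning methods. \emph{Annu. Rev. Control Robot. Auton. Syst.}, 2021.
\bibitem{GGN} S. Ganguly, V. Ginsburg, and K. Nam. Last passage percolation in hierarchical environments. arXiv:2411.08018, 2024.
\bibitem{FMT} L. Janson, E. Schmerling, A. Clark, and M. Pavone. Fast marching tree: a fast marching sampling-based method for optimal motion planning in many dimensions. \emph{Int. J. Robotics Research}, 2015.
\bibitem{KF} S. Karaman and E. Frazzoli. Sampling-based algorithms for optimal motion planning. \emph{Int. J. Robotics Research}, 2011. arXiv:1105.1186.
\bibitem{PRM} L. Kavraki, P. \v Svestka, J.-C. Latombe, and M. Overmars. Probabilistic roadmaps for path planning in high-dimensional configuration spaces. \emph{IEEE Trans. Robotics and Automation}, 1996.
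\bibitem{KSLBH} M. Kleinbort, K. Solovey, Z. Littlefield, K. Bekris, and D. Halperin. Probabilistic completeness of RRT for geometric and kinodynamic planning with forward propagation. \emph{IEEE Robotics and Automation Letters}, 2019.
\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{RRT} S. LaValle and J. Kuffner. Randomized kinodynamic planning. \emph{Int. J. Robotics Research}, 2001.
\bibitem{LS} T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. \emph{Combinatorica}, 1989.
\bibitem{OPW} F. Otto, M. Palmieri, and C. Wagner. On minimizing curves in a Brownian potential. arXiv:2503.12471, 2025.
\bibitem{Revisit} K. Solovey, L. Janson, E. Schmerling, E. Frazzoli, and M. Pavone. Revisiting the asymptotic optimality of RRT$^*$. \emph{ICRA}, 2020.
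\bibitem{SK} K. Solovey and M. Kleinbort. The critical radius in sampling-based motion planning. \emph{Int. J. Robotics Research}, 2020.
\bibitem{TSP} M. Tsao, K. Solovey, and M. Pavone. Sample complexity of probabilistic roadmaps via $\epsilon$-nets. \emph{ICRA}, 2020.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Notation}

The closed ball of radius $\rho$ around $x$ is $\Ball(x,\rho)$. The integer $\ell$ plays the role of $\log n$. \emph{Eventually} means almost surely for all large $\ell$, and $o(1)$ refers to $\ell\to\infty$ with all other parameters fixed. Constants may depend on the planning problem and on parameters already chosen. Dependence on $L$ is always shown by a subscript.

Let the samples arrive at the times of an independent Poisson process of rate one. The $j$th arrival time is almost surely $(1+o(1))j$. After adding independent points outside $\Xf$, the samples and their arrival times form a Poisson process of intensity $1/\mu$ on $\RR^d\times(0,\infty)$. Its points are called \emph{Poisson points}.

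For a unit vector $\ee$, let $z_\perp$ be the component of $z$ orthogonal to $\ee$, and put $\phi(z)=|z|-\langle z,\ee\rangle$. This function is nonnegative and subadditive, and
\begin{equation}\label{eq:phi}
\frac{|z_\perp|^2}{2|z|}\le\phi(z)\le\frac{|z_\perp|^2}{2\langle z,\ee\rangle},
\end{equation}
where the upper bound requires $\langle z,\ee\rangle>0$.

A \emph{draft} is a polygonal curve whose segments are labeled as \emph{edges} or \emph{gaps}. Gaps are the parts left for finer scales to fill. At \emph{price} $\delta$, the cost of a draft is
\[
\Phi=(\text{edge length})+(1+\delta)(\text{gap length}).
\]
When a gap is replaced by a draft with the same endpoints, the \emph{saving} is the decrease in $\Phi$. It equals
\begin{equation}\label{eq:saving}
\delta\cdot(\text{length of the new edges})-(1+\delta)\cdot(\text{increase in total length}).
\end{equation}

\section{Basic Properties of the RRG}

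The first observation is the usual covering argument for RRT; compare \cite{KSLBH}.

\begin{lemma}\label{le:insert}
Let $\rho\le\eta$, and let $\Ball(o,\rho)\cap\Xf$ be convex. Once $\Ball(o,\rho/3)$ contains a vertex, every later sample in that ball is inserted unchanged.
\end{lemma}

\begin{proof}
The vertex nearest to the sample is within $2\rho/3$ of it, and hence lies in $\Ball(o,\rho)$.
\end{proof}

In particular, suppose that $o_0=\xin,o_1,\dots$ have free $\rho$-balls and $|o_{i+1}-o_i|\le\rho/6$. Once $\Ball(o_i,\rho/6)$ contains a vertex, the next sample in $\Ball(o_{i+1},\rho/6)$ becomes a vertex. By Assumption~\ref{as:reg}, the vertices are almost surely dense in $\Xf$.

\begin{lemma}\label{le:rrg}
Almost surely the following hold.
\begin{enumerate}
\item[(a)] For each $s>0$, only finitely many edges are longer than $s$. All but finitely many vertices are samples.
\item[(b)] No segment between two vertices is contained in $\Xo$.
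\item[(c)] For each compact set of flat points, the edges inserted at iteration $j$ that meet this set have length at most $(1+o(1))\gamma(\log j/j)^{1/d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In the notation of Section~\ref{sec:alg}, $x$ is also the earlier vertex nearest to $x'$. By a packing argument, $|x-x'|\ge s$ occurs for only finitely many inserted vertices. Taking $s=\eta$ gives the second claim. The remaining edges are bounded by a radius that tends to zero.

(b) Condition on the past, and fix an earlier vertex. The rays from it that have an initial segment in $\Xo$ form a cone of measure zero. Such a cone meets every sphere in a set of surface measure zero. The law of the new vertex is absolutely continuous with respect to volume plus surface measure on finitely many spheres. So the new vertex avoids the cone almost surely.

(c) By density, compactness and Lemma~\ref{le:insert}, all sufficiently late samples in a compact set of flat points are inserted unchanged. Since $\partial\Xf$ is null, the number of vertices is $(1+o(1))j$. This proves the claim for all edges except those to the nearest vertex.

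Let $\mathcal C$ be a compact neighborhood, within the flat points, of the given set. If $X_j\in\mathcal C$ and $j$ is large, at least half of $\Ball(X_j,\gamma(\log j/j)^{1/d})$ is free. The probability that this ball contains no sample with index in $(j/2,j)$ is at most $j^{-\zeta_d\nu/4+o(1)}$. This is summable, since $\zeta_d\nu>6$ by \eqref{eq:gamma}. The claim follows from (a) and the Borel--Cantelli lemma.
\end{proof}

\begin{lemma}\label{le:arcs}
Almost surely the following holds for all routes with $|\sigma_n|\to c^*$. The longest edge of $\sigma_n$ has length $o(1)$, and the earliest insertion time of its edges tends to infinity. Moreover, let $\eps>0$. Every subsequence has a further subsequence along which $\sigma_n$ contains a fixed number of disjoint arcs such that:
\begin{itemize}
\item the arcs have a common fixed rational length, and total length at least $c^*-\eps$;
\item each arc lies in a fixed compact convex set of flat points.
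\end{itemize}
\end{lemma}

\begin{proof}
Parametrize by arc length. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence that converges uniformly to an optimal path. An edge used infinitely often would thus lie in $\Xo$, contradicting Lemma~\ref{le:rrg}(b). Together with Lemma~\ref{le:rrg}(a), this gives the first two claims.

The times at which the limiting path is flat form an open set of full measure. Cover all but $\eps$ of it by short disjoint intervals of equal rational length, each mapped into the interior of a small ball in which $\Xf$ is flat and convex. Uniform convergence gives the arcs.
\end{proof}

\section{Edges in a Thin Cylinder}\label{app:cyl}

This appendix connects the graph with the chain problem. Fix $L$. Given $b,\delta,g>0$, put
\begin{equation}\label{eq:param}
f=(b^2\delta^{d-1})^{2/(d+1)},\qquad s=fg,\qquad h=\sqrt{\delta sg}.
\end{equation}
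For an origin $o$ and a direction $\ee$, let
\[
Q=\{o+gt\ee+hq:\ -\sqrt f\le t\le1+\sqrt f,\ q\perp\ee,\ |q|\le L^{1/4}\}.
\]
Fix also a time $T\ge0$. A \emph{candidate} is an ordered pair $(x,x+z)$ of Poisson points such that $x\in Q$, $e^{-L}s\le|z|\le s$, and both points arrive in $(T,T+\mu b|z|^{-d}]$. It is a \emph{link} if $\phi(z)\le\delta|z|$.

The mark of a link is $(t,q,r,u)$. Here $(t,q)$ are the coordinates of $x$, $r=|z|/s$, and $u$ has the direction of $z_\perp$ with $|u|^2=2\phi(z)/(\delta|z|)$. Thus
\[
\delta|z|-\phi(z)=\delta s\,r(1-|u|^2/2).
\]
Let $Z(Q)$ be the largest value of a chain of these marks. Call $Q$ \emph{regular} if the $t$-coordinates of its links lie in $[0,1]$ and differ pairwise by at least $f^{1/8}$.

\begin{lemma}\label{le:cyl}
The following hold as $\delta,f\to0$, uniformly in $g,o,\ee,T$.
\begin{enumerate}
\item[(i)] $Z(Q)$ converges in law to $Z_L$, and $\PP(Q\text{ is regular})\to1$.
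\item[(ii)] Let $Q$ be regular. Consider a gap whose displacement has $\phi\le d\delta s$. Replacing it by a draft whose edges are distinct candidates of total length at most $L^{3/2}s$ saves at most $\delta s(Z(Q)+d+1)$.
\item[(iii)] Let $Q$ be regular, and put $\tau=L^{-1/4}$. The gap from $o-\tau g\ee$ to $o+(1+\tau)g\ee$ can be replaced by a draft with at most $L^{3/2}e^L$ edges, all of them links, that saves at least $\delta s(Z(Q)-L^{3/4}-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Candidates have intensity $b^2|z|^{-2d}\,dx\,dz$. We have $dx=gh^{d-1}dt\,dq$, and the element of solid angle is $(1+o(1))\delta^{(d-1)/2}du$. So the marks have intensity
\[
(1+o(1))\,b^2\delta^{d-1}(g/s)^{(d+1)/2}\,r^{-d-1}=(1+o(1))\,r^{-d-1}.
\]
By the multivariate Mecke formula, the intensity of $k$-tuples of links without common points is the product of the intensities.

The expected number of links attached to a specified point is $O_L(b\delta^{(d-1)/2})=O_L(f^{(d+1)/4})$. Integrating along a spanning forest shows that the expected number of $k$-tuples of distinct links in which some point is shared tends to zero, for each $k$. Hence all factorial moment measures converge to those of the Poisson process of Section~\ref{sec:prelim}, and the marks converge in law to that process.

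Almost surely the limit has finitely many marks, their $t$-coordinates are distinct and in $(0,1)$, and no subset has $\sum r_i=L^{3/2}$. The optimal value is continuous at such configurations. This proves (i).

(ii) Assume that the saving is nonnegative. The increase in length is the sum of $\phi$ over the new segments, minus $\phi$ of the old gap. By \eqref{eq:saving},
\begin{equation}\label{eq:sav2}
\text{saving}\le d\delta s+\sum_{\text{edges}}(\delta|z|-\phi(z))-\sum_{\text{gaps}}\phi .
\end{equation}
So each new segment has $\phi=O_L(\delta s)$. By \eqref{eq:phi}, each of the $O_L(1)$ edges has displacement $(O(f),O_L(\sqrt f))$ in the coordinates $(t,q)$.

Take two consecutive links of the draft, whose coordinates differ by $(t',q')$. The gaps between them add up to a vector with coordinates $(t'+O_L(f),\,q'+O_L(\sqrt f))$. By regularity, $|t'|\ge f^{1/8}$. If $t'<0$, this vector has $\phi\ge gf^{1/8}\gg\delta s$, which is impossible by subadditivity. So $t'>0$. Since $h^2/g=\delta s$, \eqref{eq:phi} shows that this vector has
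\begin{equation}\label{eq:kin}
\phi=\delta s\Bigl(\frac{|q'|^2}{2t'}+o(1)\Bigr).
\end{equation}
Thus the links form a chain. Edges that are not links contribute negatively to \eqref{eq:sav2}, and (ii) follows from subadditivity.

(iii) Use the links of an optimal chain, and join them by gaps. The inner gaps satisfy \eqref{eq:kin}. Each of the two outer gaps has $\phi\le\delta s(L^{1/2}/(2\tau)+o(1))$. The increase in length is $O_L(\delta s)$, so the factor $1+\delta$ in \eqref{eq:saving} changes the saving by only $o(\delta s)$.
\end{proof}

Lemma~\ref{le:cyl} will be used with parameters that vary slowly with the scale. Fix $a>0$, a small $\eps>0$, and a sign. Let $y$ be a positive function for which
\begin{equation}\label{eq:ode}
y(v)^{-\omega}+\Psi(a)^{-\omega}(v\pm\eps)^\beta\quad\text{is locally constant.}
\end{equation}
Equivalently, $y'=(a/d)\,(\nu(v\pm\eps))^{4/(d+1)}y^{1+\omega}$. At the scale $g=e^{-\ell v/d}$, take
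\begin{equation}\label{eq:scale}
b=\nu\ell(v\pm\eps),\qquad\delta=\ell^{-\alpha}y(v),\qquad\text{so that}\qquad f=\ell^{-1}(\nu(v\pm\eps))^{4/(d+1)}y(v)^\omega .
\end{equation}
Consequently, dividing $g$ by a fixed factor $e^{w}$ raises the price by
\begin{equation}\label{eq:raise}
(1+o(1))\,a\,w\,\delta f .
\end{equation}
The estimate is uniform on the ranges of $v$ used below, where $y$ and $v\pm\eps$ are bounded above and away from zero. On those ranges $\delta\asymp\ell^{-\alpha}$ and $f\asymp1/\ell$, with constants independent of $L$.

\section{Proof of Proposition~\ref{pr:lower} (Lower bound)}\label{app:lower}

\subsection{Outline of the proof}

The problem is first reduced to nearly straight curves. The bending of such a curve is then split among the dyadic scales. A counting argument shows that a small set of scales and positions carries little length. Almost all the length is therefore carried by edges to which Lemma~\ref{le:cyl}(ii) applies. These edges are revealed from coarse to fine while the price rises, and each rise pays for the saving at that scale.

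\subsection{Reduction to nearly straight curves}

A sequence of \emph{probes} is a sequence of unit-speed polygonal curves $\sigma:[0,1]\to\RR^d$, in a fixed bounded region and indexed by values of $\ell\to\infty$, with two properties.
\begin{itemize}
\item The \emph{defect} $\Delta=1-|\sigma(1)-\sigma(0)|$ is at most $\Theta\ell^{-\alpha}$, for a fixed integer $\Theta$.
\item Apart from segments of total length $o(1)$, the curve consists of \emph{edges} of length $o(1)$ between Poisson points. No point is visited twice, and both ends of an edge $z$ arrive by time
\begin{equation}\label{eq:arrive}
\min\Bigl\{2e^\ell,\ \mu\nu|z|^{-d}\bigl(\min\{\ell,d\log(1/|z|)\}+o(\ell)\bigr)\Bigr\}.
\end{equation}
\end{itemize}

Fix rational $a>\underline a$, $v_0\in(0,1)$, $\lambda>-y_a(v_0)$, and a small rational $\eps>0$. Let $y$ satisfy \eqref{eq:ode} with the plus sign on $[0,v_0]$ and on $(v_0,1]$, with
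\[
y(1)=1/\eps,\qquad y(v_0)=y(v_0+)+\lambda .
\]
Then $y(0)\to F_{a,v_0}(\lambda)$ as $\eps\to0$. Let $\Lambda$ be the total length of the edges of a probe that are shorter than a threshold, which may be any number within a constant factor of $e^{-\ell v_0/d}$.

\begin{lemma}\label{le:probe}
Almost surely, every sequence of probes satisfies
\[
\liminf\ell^\alpha\Delta>0\qquad\text{and}\qquad\liminf(\ell^\alpha\Delta+\lambda\Lambda)\ge y(0).
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{pr:lower}, given Lemma~\ref{le:probe}]
Put $\ell=\lceil\log n\rceil$. Along a subsequence that attains the lower limit in question, take the arcs of Lemma~\ref{le:arcs}, of length $\rho$ each. Replacing them by their chords gives a feasible path. So the sum over the arcs of length minus chord is at most $|\sigma_n|-c^*$.

Dilate space by $1/\rho$. This leaves $\nu$ unchanged. By Lemma~\ref{le:rrg}(c), an edge $z$ of an arc that was inserted at iteration $j$ satisfies $j\le(1+o(1))\mu\nu|z|^{-d}\log j$. This implies \eqref{eq:arrive}. Only boundedly many segments of an arc are incomplete edges or have an end that is not a sample, and each has length $o(1)$. So the dilated arcs are probes.

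Apply Lemma~\ref{le:probe} to each arc, multiply by $\rho$, and add. The uncovered part of $\sigma_n$ changes $\Lambda_n(v_0)$ by at most $\eps+o(1)$. Letting $\eps\to0$ proves the proposition. Only countably many parameter values are involved.
\end{proof}

\subsection{Bending at each scale}

For $m\in\mathbb Z$ and $g=2^{-m}$, divide $[0,1]$ into $B=\max\{1,1/g\}$ equal \emph{blocks}. Let $\sigma^{(m)}$ interpolate $\sigma$ linearly at their endpoints. For a function $\psi$ on $[0,1]$, let $V(\psi)^2$ be the supremum of $\sum|\psi(t_j)-\psi(t_{j-1})|^2$ over increasing sequences of times. Define $E_m$ by
\[
gE_m=\sum_{0<j<B}\bigl|\sigma((j+1)g)-2\sigma(jg)+\sigma((j-1)g)\bigr|^2+V(\sigma-\sigma^{(m)})^2 .
\]

\begin{lemma}\label{le:energy}
$\sum_{m\in\mathbb Z}E_m\le300\Delta$.
\end{lemma}

\begin{proof}
Let $\psi_k=\sigma^{(k)}-\sigma^{(k-1)}$ and $w_k=\|\psi_k'\|_{L^2}$, so that $w_k=0$ for $k\le0$. By orthogonality, $\sum w_k^2=1-(1-\Delta)^2\le2\Delta$.

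The function $\psi_k$ consists of disjoint tents, whose squared heights add up to $2^{-k-1}w_k^2$. Adding the endpoints of the tents to a sequence of times reduces the sum of squared increments by a factor of at most two. Hence $V(\psi_k)\le2\cdot2^{-k/2}w_k$. The jumps of $\psi_k'$ have $\ell^2$ norm at most $2\cdot2^{k/2}w_k$.

The second differences in $E_m$ are $g$ times the jumps of $\sum_{k\le m}\psi_k'$, and $\sigma-\sigma^{(m)}=\sum_{k>m}\psi_k$. The triangle inequality gives $\sqrt{E_m}\le2\sum_k2^{-|m-k|/2}w_k$. Young's convolution inequality completes the proof.
\end{proof}

Given $h>0$, the \emph{skeleton} $p=(p_0,\dots,p_B)$ of $\sigma$ is obtained by rounding its values at the block endpoints to $h\mathbb Z^d$. For any lattice sequence, put $H(p)=h^{-2}\sum|p_{j+1}-2p_j+p_{j-1}|^2$. A sequence is determined by $p_0$, $p_1$ and its second differences. Summing over all sequences with $p_0,p_1$ within $\sqrt d\,h$ of the bounded region gives
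\begin{equation}\label{eq:count}
\sum_pe^{-H(p)}\le C(1+1/h)^{2d}\,2^{dB}.
\end{equation}
For the skeleton of $\sigma$, rounding gives
\begin{equation}\label{eq:H}
H(p)\le8dB+2h^{-2}\bigl(gE_m-V(\sigma-\sigma^{(m)})^2\bigr).
\end{equation}

\subsection{Length carried by a set of scales and positions}

Put $R=\ell^{-1/8}$.

\begin{lemma}\label{le:long}
Almost surely, in every sequence of probes, the edges longer than $R$ have total length $o(1)$.
\end{lemma}

\begin{proof}
We have $|\sigma-\sigma^{(0)}|\le\|\sigma'-(\sigma^{(0)})'\|_{L^2}\le\sqrt{2\Delta}$. So each probe lies in one of $\ell^{O(1)}$ fixed tubes of radius $O(\ell^{-\alpha/2})$. The ends of the edges in question arrive by time $O(\ell R^{-d})$. The expected number of Poisson points in a tube by that time is
\[
O(\ell^{1+d/8-(d+5)/4})=O(\ell^{-1/2}).
\]
For a large constant $k_0$, eventually no tube contains $k_0$ such points. Each edge has length $o(1)$, and the claim follows.
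\end{proof}

Let $s_i=2^{-i}R$ for $0\le i<J$, where $J$ is the least integer with $s_{J-1}^{-d}\ge2e^\ell$. Thus $J\sim\ell/(d\log2)$. The \emph{class} of an edge $z$ with $|z|\le R$ is the largest $i<J$ with $s_i\ge|z|$. By \eqref{eq:arrive}, both ends of an edge of class $i$ arrive by time $\mu b_0s_i^{-d}$, where $b_0=2^{d+1}\nu\ell$.

Fix rational $K\ge1$ and $\kappa>0$, and put $\theta=\kappa\ell^{-\alpha}$. Let $g_i$ be the power of two in $[K\ell s_i,2K\ell s_i)$. Its blocks are called the blocks of class $i$.

\begin{lemma}\label{le:crude}
There are $C_1=C_1(d)$ and $C_2=C_2(d,\nu)$ such that, with $\chi=C_2\kappa^{d-1}K^{(d+1)/2}$, the following holds almost surely for every sequence of probes. For each $i$, let $S_i$ be any union of blocks of class $i$, possibly depending on the probe. The edges that start at a time in the set $S_i$ of their own class have total length at most
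\[
C_1\Bigl(\frac1K+\frac\Delta\theta+\frac\chi\ell\sum_i|S_i|\Bigr)+o(1).
\]
\end{lemma}

\begin{proof}
Fix a class, and write $s=s_i$, $g=g_i=2^{-m}$ and $h=\sqrt{\theta sg}$. In each block place grid times at spacing $h$, starting from its left end. There are at most $2g/h$ of them per block. A \emph{record} consists of:
\begin{itemize}
\item a direction $\ee$ from a fixed $\ell^{-2}$-net of the sphere, of size $\ell^{O(1)}$;
\item a lattice sequence $p$ as in \eqref{eq:count}, with linear interpolant $\hat p$ on $[0,1]$;
\item a set $S$ of blocks, and grid times $t_1\le\dots\le t_k$ in these blocks;
\item pairs $(x_j,x_j+z_j)$, $1\le j\le k$, formed from $2k$ distinct Poisson points that arrive by time $\mu b_0s^{-d}$, with $|z_j|\le s$.
\end{itemize}
Put $w_0=0$ and $w_j=x_j-\hat p(t_j)$. The weight of the record is
\[
\exp\Bigl((32d+1)k-4\chi\,\#S-H(p)-\frac1{h^2}\sum_j|w_j-w_{j-1}|^2-\frac1{\theta s}\sum_j\phi(z_j)\Bigr).
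\]

To bound the expected total weight, apply the Mecke formula and integrate in the variables $w_j-w_{j-1}$ and $z_j$. By \eqref{eq:phi}, each pair contributes a factor of at most
\[
C(d)\,b_0^2s^{-2d}\cdot h^d\cdot s^d\theta^{(d-1)/2}=C(d)\,b_0^2\theta^{d-1}(g/s)^{(d+1)/2}\,\frac hg\le\chi\frac hg .
\]
The last inequality defines $C_2$; the powers of $\ell$ cancel because $\alpha(d-1)=2+(d+1)/2$. For large $\ell$ we have $\chi h/g\le1/2$. Summing over the multisets of grid times in one block then gives at most $(1-\chi h/g)^{-2g/h}\le e^{4\chi}$.

By \eqref{eq:count}, the expected total weight is at most $\ell^{O(1)}(1+1/h)^{2d}2^{(d+1)B}$. By Markov's inequality and the Borel--Cantelli lemma, eventually every record of every class has weight at most $\ell^3$ times this bound.

Now split the edges of the probe into two alternating families, so that edges in one family have no common point. Fix one family. Form a record from its $k$ edges of the given class that start in $S_i$. Use the skeleton of $\sigma$, the net direction nearest to its chord, and the starting times rounded down to the grid.

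Each $w_j$ is within $2\sqrt d\,h$ of the value of $\sigma-\sigma^{(m)}$ at the true starting time. Hence
\[
\sum_j|w_j-w_{j-1}|^2\le2V(\sigma-\sigma^{(m)})^2+32dkh^2 .
\]
Combining this with \eqref{eq:H} and the bound on the weight gives
\[
k\le4\chi\,\#S+C(d)B+O(\log(\ell/s))+\frac{2E_m+\sum_j\phi(z_j)}{\theta s}.
\]
Multiply by $s$ and sum over the classes, using the following facts.
\begin{itemize}
\item $sB\le1/(K\ell)+s$, $\ s\,\#S\le|S_i|/\ell+s$, and $J\le\ell$.
\item $\sum_is_i\log(\ell/s_i)=o(1)$.
\item Distinct classes have distinct $m$, so Lemma~\ref{le:energy} applies.
\item The sum of $\phi$ over all edges is at most $1-\langle\sigma(1)-\sigma(0),\ee\rangle\le\Delta+\ell^{-4}$, and $\ell^{-4}=o(\theta)$.
\end{itemize}
Adding the two families proves the lemma.
\end{proof}

Take every $S_i=[0,1]$, then $K$ large, and then $\kappa$ small. The edges of length at most $R$ have total length $1-o(1)$, so $\Delta/\theta$ is bounded below. This proves the first assertion of Lemma~\ref{le:probe}.

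\subsection{Selection of edges}

Fix a rational $\eps'>0$. Choose $K$ and $\kappa$ so that $C_1(1/K+\Theta/\kappa)\le\eps'/2$. Since $a>\underline a$, there are arbitrarily large $L$ with
\begin{equation}\label{eq:Llow}
A_L+L^{7/8}+d+1<a(L-1).
\end{equation}
Take such an $L$, and put $M=\lceil(L+\sqrt L)/\log2\rceil$.

For each integer $m$ with $\sqrt\ell\le m\le\ell/(d\log2)$, put $g=2^{-m}$ and $v_m=dm\log2/\ell$. Define $b,\delta,f,s,h$ by \eqref{eq:param} and \eqref{eq:scale} with the plus sign, and take $T=0$. The \emph{band} of level $m$ consists of the edges with length in $[e^{-L}s,s]$. By \eqref{eq:arrive}, both ends of such an edge arrive by time $\mu b|z|^{-d}$.

Only levels in one residue class modulo $M$ are used. By Lemma~\ref{le:energy}, the class can be chosen, depending on $\sigma$, so that $\sum E_m\le300\Delta/M$ over the used levels. There are $\asymp\ell/M$ used levels, and their bands are disjoint when $L$ is large. Since $\delta f\asymp\ell^{-\alpha-1}$,
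\begin{equation}\label{eq:avg}
\text{the average of }E_m/(\delta f)\text{ over the used levels is }O(1).
\end{equation}

Let $Q_j$ be the cylinder with origin $p_j$ and direction toward $p_{j+1}$, where $p$ is the skeleton. If $p_{j+1}=p_j$, use any fixed direction. Call a cylinder \emph{bad} if it is not regular or if $Z(Q_j)\ge A_L+L^{7/8}$. Proceed from coarse to fine levels, and call the $j$th block \emph{good} if:
\begin{enumerate}
\item[(G1)] $|\sigma-\sigma^{(m)}|\le hL^{1/4}/2$ on the block;
\item[(G2)] its chord has length at least $(1-1/L)g$;
\item[(G3)] $Q_j$ is not bad;
\item[(G4)] the band edges contained in it have total length at most $L^{3/2}s$;
\item[(G5)] its interior contains no endpoint of an edge selected at a coarser level.
\end{enumerate}
The band edges contained in good blocks are \emph{selected}.

\begin{lemma}\label{le:good}
Averaged over the used levels, the fraction of blocks that are not good is eventually $O(1/\log L)+o(1)$.
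\end{lemma}

\begin{proof}
A block violating (G1) contributes at least $h^2L^{1/2}/4$ to $V(\sigma-\sigma^{(m)})^2$. So the fraction of such blocks is at most $4E_m/(L^{1/2}\delta f)$, and \eqref{eq:avg} applies.

The fraction violating (G2) is at most $L\Delta$.

The fraction violating (G4) is at most the total length of the band divided by $L^{3/2}f$. The bands have total length at most one, so the average is $O(M/L^{3/2})$.

A level $m'$ selects at most $L^{3/2}e^L2^{m'}$ edges. So the fraction violating (G5) is at most $4L^{3/2}e^L2^{-M}\le4L^{3/2}e^{-\sqrt L}$.

It remains to treat (G3). By Lemmas~\ref{le:var} and~\ref{le:cyl}(i), a fixed cylinder is bad with probability at most $\pi_L=2L^{-1/4}$ when $\ell$ is large. This event depends only on Poisson points within distance $2g$ of its origin. Call a set $I$ of block indices \emph{separated} if the points $p_j$, $j\in I$, are more than $4g$ apart. By independence and \eqref{eq:count},
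\[
\EE\sum_p\ \sum_{I\text{ separated}}e^{-H(p)}\,\pi_L^{-\#I}\,\mathbf 1\{Q_j\text{ is bad for all }j\in I\}\le Ch^{-2d}2^{(d+1)B}.
\]
Apply Markov's inequality with a factor $\ell^3$, at every level $m$. Since $B\ge2^{\sqrt\ell}$, we have $\log(\ell/h)=o(B)$. By \eqref{eq:H}, eventually every separated set of bad cylinders of every probe satisfies
\begin{equation}\label{eq:bad}
\frac{\#I}{B}\le\frac{C(d)+2E_m/(\delta f)}{\log(1/\pi_L)} .
\end{equation}

Let $\ee$ be the direction of the chord of $\sigma$. Discard every index $j$ for which some $j'>j$ has $\langle\sigma(j'g)-\sigma(jg),\ee\rangle<(j'-j)g/2$. Choosing such intervals greedily from the left covers the discarded blocks by disjoint intervals. On each of them $1-\langle\sigma',\ee\rangle$ has average more than $1/2$, while its integral over $[0,1]$ is $\Delta$. So the discarded fraction is at most $2\Delta$.

The remaining indices split into ten separated sets, according to their residues modulo ten. Now \eqref{eq:bad} and \eqref{eq:avg} complete the proof.
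\end{proof}

Call an edge \emph{exceptional} if it is not selected, or if its length is within a factor $\ell^2$ of $e^{-\ell v_0/d}$. For large $L$,
\begin{equation}\label{eq:exc}
\text{the exceptional edges have total length at most }\eps'+o(1).
\end{equation}
To prove this, apply Lemma~\ref{le:crude} with the following sets. Suppose that class $i$ lies entirely in the band of a used level, that $g_i\le g$, and that the class contains no length within a factor $\ell^2$ of $e^{-\ell v_0/d}$. Then let $S_i$ be the union of the blocks of that level that are not good. For every other class, let $S_i=[0,1]$.

There are $O(\sqrt L)$ classes of the second kind per used level, and $o(\ell)$ further ones. Lemma~\ref{le:good} therefore gives $\ell^{-1}\sum|S_i|=O(1/\log L)+o(1)$. The constant $\chi$ does not depend on $L$, so the corresponding term in Lemma~\ref{le:crude} is small for large $L$.

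The exceptional edges not yet counted are either longer than $R$, or are band edges that cross a block endpoint of their level. The former are covered by Lemma~\ref{le:long}. The latter have total length at most $\sum f=O(1/L)$, where the sum is over the used levels. This proves \eqref{eq:exc}.

\subsection{Raising the price}

Construct a sequence of drafts inscribed in $\sigma$. Start with the single gap from $\sigma(0)$ to $\sigma(1)$, at price $\ell^{-\alpha}y(0)$. At each used level $m$, in increasing order, perform three operations.
\begin{enumerate}
\item Add as corners the points $\sigma(jg)$ that do not lie in a previously selected edge.
\item Change the price to $\delta=\ell^{-\alpha}y(v_m)$.
\item Insert the edges selected at this level.
\end{enumerate}

The first operation cannot decrease $\Phi$. After it, by (G5), each good block either lies inside an earlier selected edge or corresponds to a single gap. In the former case nothing is inserted.

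In the latter case, (G1) places the arc inside $Q_j$ for large $L$ and $\ell$, so its band edges are candidates. By (G2) and \eqref{eq:phi}, its chord has $\phi\le dh^2/g=d\delta s$. By Lemma~\ref{le:cyl}(ii), (G3) and (G4), the third operation saves at most
\[
\delta s(A_L+L^{7/8}+d+1)
\]
on this gap. Unless $v_m$ has just passed $v_0$, \eqref{eq:raise} and (G2) show that the second operation adds at least
\[
(1-o(1))\,aL\,\delta f\cdot(1-1/L)g=(1-o(1))\,a(L-1)\,\delta s
\]
on the same gap. By \eqref{eq:Llow}, $\Phi$ does not decrease at such a level.

At the one level where $v_m$ passes $v_0$, the price changes by $-\lambda\ell^{-\alpha}+O_L(\ell^{-\alpha-1})$, and the total saving is $O_L(\ell^{-\alpha-1})$. So $\Phi$ changes by at least $-\lambda\ell^{-\alpha}U-o(\ell^{-\alpha})$, where $U$ is the gap length at that moment.

Every draft has length between $1-\Delta$ and $1$. An edge that is not exceptional has been inserted before that moment exactly when it is longer than the threshold defining $\Lambda$. Thus \eqref{eq:exc} gives $|U-\Lambda|\le\eps'+o(1)$.

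The last draft has length at most one and gap length at most $\eps'+o(1)$. Comparing it with the first draft gives
\[
1+\ell^{-\alpha}\eps'\sup y\ \ge\ (1+\ell^{-\alpha}y(0))(1-\Delta)-\ell^{-\alpha}\bigl(\lambda\Lambda+|\lambda|\eps'+o(1)\bigr).
\]
Since $\eps'$ is arbitrary, $\liminf(\ell^\alpha\Delta+\lambda\Lambda)\ge y(0)$. This completes the proof of Lemma~\ref{le:probe}.\qed

\section{Proof of Proposition~\ref{pr:upper} (Upper bound)}\label{app:upper}

\subsection{Outline of the proof}

Put $N=e^\ell$, and fix $\eps\in(0,1/4)$. Since $Y_n$ is nonincreasing, it suffices to bound $Y_{\lceil N\rceil}$.

A nearly optimal polygon is refined in three phases. The main phase inserts optimal chains at the scales between $N^{-2\eps/d}$ and $N^{-(1-\eps)/d}$. A closing phase makes the remaining gap length negligible. Finally, the gaps that are left are bridged with bounded stretch. The phases are described in reverse order.

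\subsection{A corridor around a nearly optimal path}

Apply Assumption~\ref{as:clear} with $\rho=\ell^{-4/\kappa_0}$. Along the resulting path choose $o_0=\xin,o_1,\dots$, each point being the first subsequent one at distance $\rho/6$ from its predecessor. The polygon through these points has $\ell^{O(1)}$ sides and length at most $c^*+O(\ell^{-4})$. The $\rho/2$-ball around its last point lies in $\Xg$. Note that $\alpha<4$.

The \emph{corridor} is the $\rho/4$-neighborhood of this polygon. In the argument following Lemma~\ref{le:insert}, each step waits for a sample in a ball of volume $\ell^{-O(1)}$. So eventually all the balls $\Ball(o_i,\rho/6)$ contain vertices by time $N^\eps$. All later samples in the corridor are inserted unchanged.

Hence eventually the following holds for all $t\le N/2$. Two corridor samples that arrive in $(N^\eps,t]$ are adjacent in $G_{\lceil N\rceil}$ whenever their difference $z$ satisfies
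\begin{equation}\label{eq:adj}
t|z|^d\le(1-\eps/4)\gamma^d\log t .
\end{equation}
The same is true with $\xin$ in place of one of the samples. For $t\ge\sqrt N$, it is sufficient that
\begin{equation}\label{eq:adj2}
|z|\le(\gamma/2)(\ell/t)^{1/d}.
\end{equation}

\subsection{Bridging the last gaps}

Put $t_*=N/\ell$ and $R_0=(\ell^3/N)^{1/d}$. An \emph{anchor} is $\xin$ or a corridor sample that arrives in $(N^\eps,t_*]$. For a draft, define
\[
\Xi=(\text{edge length})+24\sum_{\text{gaps}}\max\{\text{length of the gap},R_0\}.
\]

\begin{lemma}\label{le:bridge}
Eventually the following holds. Consider any draft that joins the ends of the polygon, stays within $\rho/8$ of it, and has as its edges graph edges between anchors. Then $Y_{\lceil N\rceil}\le\Xi$.
\end{lemma}

\begin{proof}
A ball of radius $R_0/2$ in the corridor contains of order $\ell^2$ anchors on average. By a union bound over a net, eventually every point within $\rho/8$ of the polygon is within $R_0$ of an anchor.

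Take two anchors at distance at most $3R_0$, both within $\rho/6$ of the polygon. For $0\le i<i_1$, put $\varrho_i=(\gamma/2)(\ell/(2^{i+1}t_*))^{1/d}$. Place balls of radius $\varrho_i/3$ along the segment between the anchors, with centers at most $\varrho_i/3$ apart and including its endpoints. At most $9R_0/\varrho_i+2$ balls are needed.

If each ball receives a sample during $(2^it_*,2^{i+1}t_*]$, then \eqref{eq:adj2} gives a path of length at most $12R_0$ between the anchors. Each ball fails to receive one with probability $N^{-c}$, where $c=\zeta_d\nu/(2\cdot6^d)$. The attempts for different $i$ are independent of each other and of the anchors. With a constant $i_1>3/c$, all of them fail with probability $O(N^{-3})$. The expected number of pairs of anchors is at most $N^2$, so eventually every such pair is joined.

Now mark points at spacing at most $R_0$ along each gap, and assign to each an anchor within $R_0$. Anchors are assigned to themselves, and a point shared by two gaps receives one anchor. Joining consecutive anchors gives a walk of length at most $\Xi$ from $\xin$ to $\Xg$.
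\end{proof}

\subsection{The closing phase}

Put $g_*=N^{-(1-\eps/2)/d}$.

\begin{lemma}\label{le:close}
There is a constant $K_\eps$ with the following property for large $\ell$. A given gap of length $\Gamma\ge g_*$ can be replaced by a draft with
\[
\text{length}\le2\Gamma,\qquad\Xi\le48\Gamma,\qquad\EE\,\Xi\le(1+K_\eps\ell^{-\alpha})\Gamma .
\]
The construction uses only Poisson points within distance $O(\Gamma)$ of the gap that arrive in $(N^{1-2\eps/3},t_*]$. Its edges satisfy \eqref{eq:adj2}.
\end{lemma}

\begin{proof}
Let $I=\lfloor\eps\ell/(4d\log8)\rfloor$, and let $D\ge1$ be a constant chosen below. Perform stages $i=I,I-1,\dots,\lceil16D\rceil$. In this proof only, the parameters of stage $i$ are
\[
g=8^{i-I}g_*,\qquad f=D/i,\qquad s=fg,\qquad\delta=\ell^{-2/(d-1)}f^{1/\omega},\qquad t=\ell(\gamma/(6s))^d .
\]
The windows $(t/2,t]$ of different stages are disjoint and lie in the required interval.

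At the start of a stage all gaps have length at least $g$. Cut them into gaps with lengths in $[g,2g]$. For each of these, use coordinates along the gap, measured from its start, and look for a pair $(x,x+z)$ such that:
\begin{itemize}
\item $x$ arrives in $(t/2,3t/4]$, has axial coordinate in $[g/3,g/2]$, and is within $g\sqrt{f\delta}$ of the axis;
\item $x+z$ arrives in $(3t/4,t]$, the axial component of $z$ lies in $[s,2s]$, and $|z_\perp|\le s\sqrt\delta$.
\end{itemize}
Such a pair has $|z|\le3s$, so it satisfies \eqref{eq:adj2}.

The expected number of pairs is of order $\ell^2\delta^{d-1}f^{-(d+1)/2}=1$. The expected number of partners of a specified point is $O(\ell\delta^{(d-1)/2})=O(1)$. So the second moment is bounded, and a pair exists with probability at least some $p_0>0$ that does not depend on $D$.

If a pair exists, insert one as an edge. The two new gaps have length at least $g/3$. By \eqref{eq:phi}, the total length grows by $O(f\delta g)$. The gap length therefore falls by at least $fg/2$.

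Take $D=20/p_0$. Then stage $i$ multiplies the expected gap length by at most $1-5/i$. Before stage $i$, the expected gap length is thus at most $\Gamma((i+1)/(I+1))^5$. Since $1/\omega\le3/2$, the expected total increase in length is at most
\[
C\,\Gamma\,\ell^{-2/(d-1)}\sum_{i\le I}i^{-1-1/\omega}(i/I)^5=O\bigl(\Gamma\ell^{-2/(d-1)-1/\omega}\bigr)=O(\Gamma\ell^{-\alpha}).
\]
The final gaps are all longer than $R_0$, and their expected total length is $O(\Gamma\ell^{-5})$. This gives the bound on $\EE\,\Xi$. Deterministically, the length grows by a factor of at most $\prod(1+Cf\delta)=1+o(1)$, which gives the remaining claims.
\end{proof}

\subsection{The main phase}

Let $0<a<\overline a$. Let $y$ satisfy \eqref{eq:ode} with the minus sign on $[2\eps,1-\eps]$, with $y(1-\eps)=\max\{K_\eps,1/\eps\}$. Then $y(2\eps)\to\Psi(a)$ as $\eps\to0$. With $\tau=L^{-1/4}$, choose a large $L$ such that
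\begin{equation}\label{eq:Lup}
A_L-L^{3/4}-2>a(L+\sqrt L)(1+2\tau),\qquad10L^{3/2}e^{-\sqrt L}\,y(1-\eps)\le\eps .
\end{equation}

Cut the polygon into segments $P$ with lengths in $[N^{-\eps/d},2N^{-\eps/d}]$. Treat each $P$ separately, starting from a single gap at price $\ell^{-\alpha}y(2\eps)$.

For $i=0,1,\dots$, put $v_i=2\eps+id(L+\sqrt L)/\ell$, and continue as long as $v_i\le1-\eps$. Stage $i$ uses $g=g_i=N^{-v_i/d}$ and the parameters \eqref{eq:param} and \eqref{eq:scale} with the minus sign. It uses the time $T=T_i$, where
\[
T_0=N^\eps,\qquad T_{i+1}=T_i+\mu b(e^{-L}s)^{-d}.
\]
So different stages use disjoint time windows. The last window ends by time $N^{1-\eps}\ell^{O(1)}$, before the closing phase begins.

The quantity $\mu bs^{-d}$ grows by a factor $(1+o(1))e^{d(L+\sqrt L)}$ per stage. By induction, $T_i\le2e^{-d\sqrt L}\mu bs^{-d}$. Both ends of a link $z$ therefore arrive by time
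\[
t=(1+2e^{-d\sqrt L})\,\gamma^d\ell(v_i-\eps)\,|z|^{-d}.
\]
Since $\log t\ge\ell v_i$ and $v_i-\eps\le(1-\eps)v_i$, condition \eqref{eq:adj} holds when $L$ is large. So links in the corridor are eventually edges of the graph.

Stage $i$ consists of three operations.
\begin{enumerate}
\item Raise the price to $\ell^{-\alpha}y(v_i)$.
\item Cut every gap into \emph{full pieces} of length $(1+2\tau)g$ and one shorter remainder.
\item On each full piece, insert the draft of Lemma~\ref{le:cyl}(iii) if its cylinder is regular and its saving is positive.
\end{enumerate}
By \eqref{eq:saving}, an insertion with positive saving reduces the gap length, and it increases the total length by at most $\delta$ times the new edge length. So the gap length never exceeds $|P|$, and the total length never exceeds $2|P|$.

Condition on the earlier stages. By Lemma~\ref{le:cyl}(i) and (iii), the expected saving on a full piece is at least $\delta s(A_L-L^{3/4}-2)$. By \eqref{eq:raise}, the price rise on that piece costs at most $(1+o(1))\,a(L+\sqrt L)(1+2\tau)\,\delta s$. By \eqref{eq:Lup}, full pieces do not increase $\EE\,\Phi$.

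It remains to pay for the price rises on the remainders. Stage $i$ creates at most $(L^{3/2}e^L+1)|P|/g_i$ new gaps, and $g_i/g_{i-1}=e^{-L-\sqrt L}$. Each remainder is shorter than $3g_i$. So at every stage the remainders have total length at most $10L^{3/2}e^{-\sqrt L}|P|$. All the price rises add up to at most $\ell^{-\alpha}y(1-\eps)$. By \eqref{eq:Lup}, the remainders cost at most $\eps\ell^{-\alpha}|P|$ in total.

After the last stage, raise the price to $\ell^{-\alpha}y(1-\eps)$, at a cost of $o(\ell^{-\alpha})|P|$. Apply Lemma~\ref{le:close} to every gap of length at least $g_*$. Since $y(1-\eps)\ge K_\eps$, the expected contribution of such a gap to $\Xi$ is at most its current cost. There are $O_L(|P|N^{(1-\eps)/d})$ gaps, so those shorter than $g_*$ contribute only $O_L(|P|N^{-\eps/(2d)})$.

The resulting draft for $P$ therefore satisfies
\begin{equation}\label{eq:mean}
\Xi_P=O(|P|),\qquad\EE\,\Xi_P\le\bigl(1+\ell^{-\alpha}(y(2\eps)+\eps+o(1))\bigr)|P| .
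\end{equation}

\subsection{Almost sure convergence}

The variable $\Xi_P$ depends only on Poisson points within distance $O(|P|)$ of $P$. The polygon has $\ell^{O(1)}$ sides, so $\Xi_P$ is independent of each of the other variables, with at most $\ell^{O(1)}$ exceptions. Hence
\[
\operatorname{Var}\sum_P\Xi_P\le\ell^{O(1)}N^{-\eps/d}.
\]
By Chebyshev's inequality and the Borel--Cantelli lemma, eventually $\sum\Xi_P\le\sum\EE\,\Xi_P+\ell^{-4}$.

The concatenated draft stays within $O(N^{-\eps/d})$ of the polygon, so Lemma~\ref{le:bridge} applies. With \eqref{eq:mean}, almost surely
\[
\limsup_{\ell\to\infty}\ell^\alpha\bigl(Y_{\lceil N\rceil}-c^*\bigr)\le c^*(y(2\eps)+\eps).
\]
Letting $\eps\to0$ gives the bound $c^*\Psi(a)$.

Finally, omit the main phase and apply Lemma~\ref{le:close} directly to each $P$. The same argument gives the bound $c^*K_\eps$, which shows that the upper limit is finite without any assumption on $\overline a$.\qed

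\end{document}
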